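# SHARP LIMITS FOR OPTIMAL ONLINE CHECKPOINTING

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adjoint calculations with adaptive time stepping have to place checkpoints before the number of time steps is known. Stumm and Walther showed that the offline optimum can still be attained up to repetition number $r=2$, and nearly attained for $r=3$. We determine how far exact optimality extends when steps have equal cost, states have equal size, and storing is free. As the number $c$ of checkpoints tends to infinity, no online strategy is optimal for more than a fraction $2^{r-1}/\binom{2r-2}{r-1}$ of the lengths with repetition number $r$. This bound is attained for $r=3,4,5$. We then admit buffers that must be released before the adjoint calculation begins. For $c\ge r$, optimality at every length up to repetition number $r$ requires $r\ln r+O(r)$ buffers, and an explicit algorithm needs no more. For $c\ge r+2$, we also determine, up to $O(r)$, how many buffers are saved by accepting a gap to optimality or by giving up most lengths.

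**Key words.** online checkpointing, calculation of adjoints, binomial checkpointing, lower bounds

**AMS subject classifications.** 65Y20, 68W27, 68W40

## 1. Introduction

Gradients of time-dependent problems are commonly obtained from a forward integration $x_{i+1}=F_i(x_i)$, $i=0,\dots,l-1$, followed by adjoint steps $\bar F_{l-1},\dots,\bar F_0$. The step $\bar F_i$ needs the state $x_i$. If the trajectory does not fit into memory, one stores $c$ checkpoints and recomputes the other states. For known $l$, the binomial schedules of Griewank and Walther [3] minimize the recomputation. They depend on the numbers $\beta(c,r)=\binom{c+r}{c}$ and on the repetition number $r$, defined by $\beta(c,r-1)<l\le\beta(c,r)$.

With adaptive time stepping, $l$ is revealed only when a stopping criterion is met. A heuristic for this online problem was given in [6]. Stumm and Walther [9] proved that the strategy of Heuveline and Walther [5] matches the offline optimum for all $l\le\beta(c,2)$. They also gave an algorithm for $r=3$ that loses at most two evaluations. Apart from exceptional steps, it is optimal at two out of every three lengths, and they state that optimality at all lengths is impossible in this range. Their approach remains in use [8]. Wang, Moin, and Iaccarino [10] treat arbitrary $l$ and minimize the repetition number, which does not imply a minimal total cost. Other online results assume an unlimited disk [1] or aim at evenly spaced checkpoints [2].

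This paper asks how often an online strategy can be exactly optimal, and what it takes to be optimal always. For the second question, observe that the memory reserved for the adjoint variables and for the tape of one step is idle during the forward integration. It can hold candidate checkpoints until $l$ is known. We call such a temporary place for one state a *buffer*. Buffers are useless offline, so they do not change the benchmark. We prove the following results.

- Without buffers, the largest possible fraction of optimal lengths tends to $2/3$, $2/5$, and $8/35$ for $r=3,4,5$ as $c\to\infty$. Thus the pattern of [9] cannot be improved. For general $r$ the fraction is exponentially small in $r$ (Theorem 2.2).
- For $c,r\ge2$, optimality at all $l\le\beta(c,r)$ takes $r(H_{\mu-1}-\frac12)+O(\mu)$ buffers, where $\mu=\min(c,r)$ and $H_n=1+\frac12+\dots+\frac1n$ (Theorem 2.3). For $r=3$ and $c\ge5$ it takes exactly two (Theorem 2.4).
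- For $c\ge r+2$ and $1\le J\le r$, there is a threshold at $r\ln(r/J)+O(r)$ buffers. Above it, one can be within $\beta(J,r)$ evaluations of the optimum at every length with repetition number $r$, and optimal at a fraction $4^{-J}$ of them. Below it, one cannot even be within $\beta(J,r)$ at a fraction $4^{-J}$ (Theorem 2.5).

As in [9], all steps have the same cost, all states have the same size, storing is free, and nothing is recomputed before the forward integration stops. Our lower bounds allow an arbitrary reversal afterward.

Section 2 contains the algorithms and proofs. Section 3 illustrates them numerically, and section 4 lists what remains open.

## 2. Online checkpointing

We identify $x_i$ with its index $i$, and intervals of states or lengths consist of integers. A *schedule* with $c$ checkpoints starts from state $0$ and holds at most $c+1$ states, the current one included. It may delete states. It may evaluate $F_i$ if it holds state $i$, and the result may overwrite any state. It must execute $\bar F_{l-1},\dots,\bar F_0$ in this order. Its cost is the number of evaluations.

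**Theorem 2.1** (offline optimum). *Put $\beta(c,-1)=0$. If $\beta(c,r-1)\le l\le\beta(c,r)$, the minimal cost is*
$$t(c,l)=rl-\beta(c+1,r-1).$$

*Proof.* See [3]. ∎

An *online strategy with $k$ buffers* is a sequence of sets $M_l\subset[0,l-1]$, $l\ge1$, with
$$\{0,l-1\}\subset M_l,\qquad M_{l+1}\subset M_l\cup\{l\},\qquad |M_l|\le c+k+1 .$$
The set $M_l$ contains the earlier states that are available when the stopping criterion is tested on $x_l$. As in [9], $x_{l-1}$ has not yet been overwritten at that moment. If the integration stops, the strategy retains $l-1$ and at most $c$ other states, and continues as cheaply as possible with $c$ checkpoints.

The *gap* at $l$ is the total cost minus $t(c,l)$. The evaluation of $F_{l-1}$ is counted on neither side. A length with gap zero is called *optimal*. The setting of [9] is $k=0$.

For $r\ge2$ we abbreviate
$$e_j=\beta(j,r-2),\qquad a_j=\beta(j,r-1),\qquad b_j=\beta(j,r),\qquad L=[a_c,b_c],$$
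and put $b_{-1}=0$. Then $|L|=b_{c-1}+1$, and for $j\ge1$
$$a_j-a_{j-1}=e_j,\qquad b_j-b_{j-1}=a_j,\qquad \frac rj-1\le\frac{e_j}{b_{j-1}}=\frac{r(r-1)}{j(j+r-1)}\le\frac rj. \tag{2.1}$$

A *distribution* for $l$ is a sequence $0=p_c\le\dots\le p_0=l-1$. We call $p_j$ its state of *rank* $j$ and write $d_j=p_{j-1}-p_j$. Storing these states and reversing the pieces one after another costs
$$\hat t(p)=l-1+\sum_{j=1}^c t(j,d_j).$$
The following criterion is essentially contained in [3, 9].

**Proposition 2.1** (optimality condition). *For $l\in L$,*
$$\hat t(p)\ge t(c,l)+\sum_{j=1}^c\operatorname{dist}(d_j,[e_j,a_j]).$$
*The distribution is optimal, i.e., $\hat t(p)=t(c,l)$, if and only if $e_j\le d_j\le a_j$ for all $j$. In that case*
$$a_j\le l-p_j\le b_j\qquad(0\le j\le c). \tag{2.2}$$

*Proof.* The function $t(j,\cdot)$ has slope $r-1$ on $[e_j,a_j]$, at most $r-2$ to the left, and at least $r$ to the right. Hence $t(j,d)\ge(r-1)d-e_{j+1}+\operatorname{dist}(d,[e_j,a_j])$, with equality on the interval. Sum over $j$, using $\sum d_j=l-1$ and $\sum e_{j+1}=a_{c+1}-r$. Finally, (2.2) follows from $l-p_j=1+d_1+\dots+d_j$. ∎

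In particular, the optimal distributions at the two ends of $L$ are unique. They are
$$U_j=a_c-a_j\quad(l=a_c),\qquad T_j=b_c-b_j\quad(l=b_c).$$
The inequality $\hat t(p)\ge t(c,l)$ also holds for $l\le c+1$, where $t(c,l)=l-1$.

A schedule may move its checkpoints during the reversal. To cover this, we need a quantitative form of the checkpoint persistence argument of [4, Chapter 12].

**Proposition 2.2** (arbitrary schedules). *Let a schedule begin with the sweep $F_0,\dots,F_{l-2}$, and let $M$ be the set it holds afterward. There are a distribution $p$ and an integer $u\ge0$ such that the cost is at least $\hat t(p)+u$ and $M$ meets $[p_j-u,p_j]$ for every $j$.*

*Proof.* We use induction on $l$, for all $c\ge0$. For $l=1$ take $p_j=u=0$. Let $l\ge2$, so that $c\ge1$. We may assume that no state is computed while it is already held.

Mark the result of the first evaluation and everything computed from a marked state. Let $m\ge1$ be the least index for which $\bar F_m$ uses a marked state. At the end of the sweep, that state has a marked ancestor $q\in M$, possibly itself. Consider four disjoint groups of evaluations.

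1. The sweep contains $m$ evaluations with results $1,\dots,m$.
2. After the sweep, $m-q$ evaluations lead from $q$ to $m$.
3. The evaluations with unmarked results below $m$ form a schedule for $m$ steps. Replacing everything before its first adjoint step by one sweep does not increase its cost. By induction, that cost is at least $t(c,m)$.
4. Consider the evaluations with results above $m$ that precede $\bar F_m$. Replace every state $i$ by $\max(i,m)$. From the first evaluation until $\bar F_m$, this merges state $0$ with a marked ancestor of $m$. We obtain a schedule for the steps $m,\dots,l-1$ with $c-1$ checkpoints.

Induction applied to the last schedule gives $m=p_{c-1}\le\dots\le p_0$ and an integer $u'$. Put $p_c=0$ and $u=u'+m-q$. Adding the four groups proves the cost bound. For $j<c$, the interval $[p_j-u',p_j]$ contains either an element of $M$ or $m$. In the latter case $[p_j-u,p_j]$ contains $q$. ∎

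Consequently, $l\in L$ is optimal if and only if $M_l$ contains an optimal distribution. To construct a strategy, we prescribe optimal distributions $p(l)$ on a set $E$ of lengths and keep just the states that are still needed:
$$M_l=\{0,l-1\}\cup\{p_j(l')<l:\ l'\in E,\ l'\ge l,\ 0\le j\le c\}. \tag{2.3}$$

All our constructions treat the high ranks in the same way. A *tower* is a family $\{0\}=Q_c\subset\dots\subset Q_h$ with $U_j\in Q_j$ and the following property. For $h\le j<c$, every $y\in Q_j$ with $y\ge U_j$ has a distance in $[e_{j+1},a_{j+1}]$ from its *predecessor*, the largest element of $Q_{j+1}$ strictly below $y$.

Starting from $p_h=y\in Q_h$, $y\ge U_h$, and taking predecessors gives the *chain* $p_h,\dots,p_c=0$ of $y$. It satisfies $p_j\ge U_j$, and $e_j\le d_j\le a_j$ for $j>h$. The intervals between consecutive points of a set are called its *cells*.

**Proposition 2.3** (high ranks).

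(i) *If $y<y'$, every state in the chain of $y'$ belongs to the chain of $y$ or to $Q_h\cap(y,\infty)$.*

(ii) *Let $h=2r-2<c$, and let $1\le P\le a_h$ be an integer. There is a tower with $Q_h=\{U_c,\dots,U_h\}\cup R_h$, where $R_h$ runs from $a_c$ to $a_c+\sum_{j=h+1}^{c-1}P\lfloor a_j/P\rfloor$. The cell lengths of $R_h$ are multiples of $P$ in $(a_h/3,a_h]$. If $P=1$, they are at least $a_h/2$, and the last point is $T_h$.*

*Proof.* (i) Taking predecessors is monotone, so $p'_j\ge p_j$. If $p_i<p'_j<p_{i-1}$ for some $h<i\le j$, then $p'_j\in Q_j\subset Q_i$ contradicts the choice of $p_i$.

(ii) For $j\ge h$ we have $e_j/a_j=(r-1)/(j+r-1)\le1/3$. Put $R_c=\emptyset$ and $R_{c-1}=\{a_c\}$. For $j=c-2,\dots,h$, obtain $R_j$ from $R_{j+1}$ in two steps. First append a cell of length $P\lfloor a_{j+1}/P\rfloor>a_{j+1}/2$. Then split each cell of length $d=mP>a_j$ into a left part $\lceil m/2\rceil P$ and a right part $\lfloor m/2\rfloor P$.

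Inductively, all lengths lie in $(a_{j+1}/3,a_{j+1}]$ before splitting. Since $m\ge2$, both parts lie in $[d/3,2d/3]\subset(a_j/3,a_j]$. For $P=1$ they are at least $a_j/2$. This proves the assertions on lengths.

Set $Q_j=\{U_c,\dots,U_j\}\cup R_j$. The points $U_j$ and $a_c$ have distances $e_{j+1}$ and $a_{j+1}$ from their predecessor $U_{j+1}$. Every later point is the right end or the splitting point of a cell whose left end is its predecessor. Its distance is at most $a_{j+1}$ and exceeds $\min(a_{j+1}/3,a_j/2)\ge e_{j+1}$. ∎

### 2.1. Optimal online checkpointing without buffers

Without buffers, a change at rank $j$ forces a pause during which no length is optimal. The next proposition adds up these pauses. Put $\gamma_j=a_j-b_{j-1}$.

**Proposition 2.4** (spacing of optimal lengths). *Let $k=0$. For each optimal $l\in L$, the set $M_l$ is an optimal distribution $p(l)$. Moreover:*

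(A$_j$) *For $0\le j\le\min(c,r-1)$, any optimal lengths $l_1<\dots<l_m$ in $L$ satisfy $l_m-l_1+\gamma_j\ge ma_j/2^j$.*

(B$_j$) *For $1\le j\le\min(c,r)$, at most $2^j$ optimal lengths in $L$ share one value of $p_j$.*

*Proof.* The first assertion holds because an optimal distribution has $c+1$ distinct states.

Let $l<l'$ be optimal and $j\ge1$. The state $p_j(l')$ is the $(c-j+1)$st smallest element of $M_{l'}\subset M_l\cup[l,\infty)$. So it either equals $p_j(l)$ or is at least $p_{j-1}(l)$. In the second case (2.2) gives
$$l'\ge p_{j-1}(l)+a_j\ge l+\gamma_j. \tag{2.4}$$

Statement (A$_0$) is trivial. Assume (A$_{j-1}$), and let $l_1<\dots<l_m$ share $p_j$. By (2.2), $l_m-l_1\le b_{j-1}$. Therefore
$$ma_{j-1}/2^{j-1}\le b_{j-1}+\gamma_{j-1}=2a_{j-1},$$
which is (B$_j$). If $j\le r-1$, then $\gamma_j-\gamma_{j-1}=a_j-2a_{j-1}\ge0$. Using $m\le2^j$, we obtain
$$l_m-l_1+\gamma_j\ge\frac{ma_{j-1}}{2^{j-1}}+\frac{m}{2^j}(a_j-2a_{j-1})=\frac{ma_j}{2^j}.$$
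An arbitrary list of optimal lengths splits into runs with constant $p_j$. By (2.4), successive runs are at least $\gamma_j$ apart. Summing over the runs proves (A$_j$). ∎

Let $N(c,r)$ be the largest number of optimal lengths in $L$ that a strategy without buffers can have.

**Theorem 2.2** (frequency of optimality). *Let $r\ge2$ and $\delta_r=2^{r-1}/\binom{2r-2}{r-1}$.*

(a) *If $c\le r$, then $N(c,r)\le2^c$, with equality for $r\ge2c-2$.*

(b) *If $c\ge r$, then $N(c,r)\le\delta_r(|L|-1)+2^{r-1}/r$.*

(c) *For $r=3,4,5$, one has $N(c,r)/|L|\to\delta_r$ as $c\to\infty$. For every fixed $r$, the lower limit is at least $(4/27)^r$.*

*Proof.* The upper bounds are (B$_c$) and (A$_{r-1}$), since $p_c=0$ and $\gamma_{r-1}=a_{r-1}/r$.

For the constructions, note that (2.3) needs no buffer if consecutive lengths $l<l'$ of $E$ satisfy
$$p(l')\cap[0,l-1]\subset p(l). \tag{2.5}$$
Take a tower ending at rank $n$ and a point $y\in Q_n$, $y\ge U_n$. Complete its chain by
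$$d_j=e_j+\varepsilon_ja_{j-1},\qquad \varepsilon_j\in\{0,1\},\quad 1\le j\le n.$$
This gives $2^n$ optimal distributions, which we visit in the order of the binary numbers $\varepsilon_n\cdots\varepsilon_1$.

An increment without carry only increases $p_0$. Any other increment turns $\varepsilon_i=\dots=\varepsilon_1=1$ into zeros and advances $p_i$ by $a_i$. Before it, $l=p_{i-1}+b_{i-1}$. After it, $p'_i=p_{i-1}$ and $p'_{i-1}=p_{i-1}+e_i$. If
$$e_i\ge b_{i-1}-1, \tag{2.6}$$
then $p'_{i-1}\ge p_0$, the length increases, and (2.5) holds. By Proposition 2.3(i), the same calculation with $i=n$ covers the passage to the next point of $Q_n$, provided that point is $y+a_n$.

For (a), take $n=c$ and $y=0$. By (2.1), condition (2.6) holds for $i\le r/2$, hence for $i\le c-1$.

For (c), apply Proposition 2.3(ii) with $P=12,60,420$ for $r=3,4,5$, respectively. Since $a_h/2<P\le a_h$, all cells of $R_h$ have length $P$. Extend the tower to rank $n=r-2$ by adding the points $U_j$ and subdividing these cells as in Table 2.1. A pair denotes alternating lengths, the first one leftmost. The last column verifies the tower property.

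**Table 2.1.** *Extension of the tower.*

| $r$ | Cell lengths in $Q_h,\dots,Q_{r-2}$ | Distances $d_h,\dots,d_{r-1}$ and their admissible ranges |
|---|---|---|
| 3 | 12; 6; 6; 3 | $6,12\in[5,15]$; $6\in[4,10]$; $3,6\in[3,6]$ |
| 4 | 60; 30; 30; (20, 10); 10 | $30,60\in[28,84]$; $30\in[21,56]$; $20,30\in[15,35]$; $10,20\in[10,20]$ |
| 5 | 420; 210; 210; 105; (70, 35); 35 | $210,420\in[165,495]$; $210\in[120,330]$; $105,210\in[84,210]$; $70,105\in[56,126]$; $35,70\in[35,70]$ |

For $i\le r-2$, condition (2.6) reads $2\ge0$ if $r=3$; $3\ge0$, $6\ge4$ if $r=4$; and $4\ge0$, $10\ge5$, $20\ge20$ if $r=5$. The final cells have length $a_{r-2}$, and each yields $2^{r-2}$ optimal lengths. Their total length is $|L|-O(c)$, while $|L|$ has order $c^r$. The limiting fraction is thus $2^{r-2}/a_{r-2}=\delta_r$.

For general $r$, take $n=h$ and $P=a_h$, and use only $\varepsilon=0$ for each $y\in R_h$. The resulting length $y+a_h$ equals the next point of $R_h$, so Proposition 2.3(i) gives (2.5). The limiting fraction is $1/a_h=1/\binom{3r-3}{r-1}\ge(4/27)^r$. ∎

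### 2.2. Optimal online checkpointing with buffers

We now prescribe an optimal distribution for every length. Let $c,r\ge2$ and $h=\min(c,2r-2)$. For $1\le j<h$, define the grid
$$G_j=\{U_j+i(a_{j-1}+1)\le T_j:\ i\ge0\}\cup\{T_j\}.$$
If $h=c$, put $G_h=\{0\}$. Otherwise take the tower of Proposition 2.3(ii) with $P=1$. In each cell of $Q_h\cap[U_h,T_h]$ that is longer than $a_{h-1}$, insert a point at distance $a_{h-1}$ from the left end. The result is still a tower, because $a_{h-1}=2e_h\ge e_{h+1}$. Let $G_h$ consist of the points of the enlarged $Q_h$ in $[U_h,T_h]$.

Thus each $G_j$ runs from $U_j$ to $T_j$ and has cells of length at most $a_{j-1}+1$. For $l\in L$, set
$$p_0(l)=l-1,\qquad p_j(l)=\max\{y\in G_j:\ y\le p_{j-1}(l)-e_j\}\quad(1\le j\le h), \tag{2.7}$$
and take the higher ranks from the chain of $p_h(l)$.

Inductively $U_j\le p_j\le T_j$, so the maximum exists, and $d_j\ge e_j$. If $p_j=T_j$, then $d_j\le T_{j-1}-T_j=a_j$. Otherwise the cell length gives $d_j\le e_j+a_{j-1}=a_j$. Hence $p(l)$ is optimal. Each $p_j(l)$ is nondecreasing in $l$. By uniqueness, the definitions for $r$ and $r+1$ agree at $l=b_c$, so $p(l)$ is defined for all $l\ge c+1$.

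**Algorithm A:** Optimal online checkpointing for all repetition numbers.

**Start:** Set $M=\{0\}$.
**for** $l=1,2,\dots$
1. Evaluate $x_l=F_{l-1}(x_{l-1})$.
2. **If** the stopping criterion holds, **then** retain only $p(l)$ (all states if $l\le c$) and reverse the pieces by the schedules of [3].
3. **Else** remove from $M$ all states that occur in no $p(l')$ with $l'>l$, and add state $l$.

The proof below shows that step 3 involves only the current and the next repetition number. Let $K(c,r)$ be the least number of buffers with which some strategy is optimal at all $l\le\beta(c,r)$.

**Theorem 2.3** (number of buffers). *Let $c,r\ge2$ and $\mu=\min(c,r)$. Then*
$$-3\mu\le K(c,r)-r\left(H_{\mu-1}-\tfrac12\right)\le11\mu .$$
*Algorithm A meets the upper bound for all $r$ simultaneously.*

*Proof. Lower bound.* The set $M_{a_c}$ must contain $U_c,\dots,U_0$. Let $1\le j<c$ and $[y,y+b_{j-1}]\subset(U_j,U_{j-1})$. The length $y+b_j$ belongs to $L$, and by (2.2) its state of rank $j$ lies in $[y,y+b_{j-1}]$. That state must already be in $M_{a_c}$. Since $(U_j,U_{j-1})$ contains $e_j-1$ integers,
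$$K(c,r)\ge\sum_{j=1}^{c-1}\left\lfloor\frac{e_j-1}{b_{j-1}+1}\right\rfloor .$$
Each term is at least $e_j/(b_{j-1}+1)-1$. For $j=1$ this equals $r/2-3/2$. For $j\ge2$ it is at least $r/j-3$, by (2.1) and $b_{j-1}>r$. Sum over $j<\mu$.

*Upper bound.* For $l\le c+1$ all states are kept and no buffer is needed. For $l\in L$ we count $M_l\setminus p(l)$. Primes on $h$, $G_j$, and $U_j$ refer to repetition number $r+1$, so $U'_j=T_j$. Repetition numbers $r+2$ and higher contribute nothing, since their nonzero states are at least $b_c\ge l$.

First consider a rank $1\le j<h$. The states still needed lie in $(G_j\cup G'_j)\cap[p_j(l),l)$. The interval has length at most $b_j$, and consecutive points are at least $a_{j-1}+1$ apart, except possibly just before $T_j$. Since $b_j/a_{j-1}=(j+r)(j+r-1)/(jr)$, the number of points other than $p_j(l)$ is at most
$$\frac{b_j}{a_{j-1}+1}+1\le\frac rj+5. \tag{2.8}$$
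For $j=1$ it is at most $r/2+5$.

Next consider the ranks $j\ge h$ of lengths in $L$, which matter only if $h<c$. By Proposition 2.3(i), their states outside $p(l)$ lie in $G_h\cap(p_h(l),l)$. This interval has length at most $b_h<3a_h$. It contains at most six original and seven inserted points, hence at most 13 states.

Finally consider the ranks $j\ge h$ for repetition number $r+1$. The states $T_j$ belong to $p(b_c)$ and have been counted. The ranks $j\ge h'$ add at most the point inserted in the first cell of $G'_{h'}$. There are at most two ranks with $h\le j<h'$. Each adds at most one point, because $l-T_j\le b_j\le2b_{j-1}$ and $G'_j$ has spacing $b_{j-1}+1$ below $l$.

The total is at most $r(H_{h-1}-\frac12)+5(h-1)+16$. Now use $h\le2\mu-2$ and $r(H_{h-1}-H_{\mu-1})\le\mu-2$. The asserted bound increases with $r$, so it also covers all smaller repetition numbers. ∎

Hence $K(c,r)=r\ln r+O(r)$ uniformly for $c\ge r$. In the first case not solved optimally in [9], the exact value can be found.

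**Theorem 2.4** (repetition number three). *If $c\ge5$, then $K(c,3)=2$.*

*Proof.* For $r=3$, optimal distributions satisfy $l-p_1\in[3,4]$, $l-p_2\in[6,10]$, and $d_2\ge3$.

Suppose that one buffer suffices, and choose optimal distributions $p(l)\subset M_l$. Let $l+1$ be the first length in $L$ with $y=p_2(l+1)>a_c-5$. Then $a_c+2\le l+1\le a_c+6$.

We have $p_2(l)<y\le l-5<p_1(l)$, so $y$ occupies the buffer at length $l$. Hence $p_1(l+1)\in\{l-3,l-2\}$ belongs to $p(l)$. This forces $p_1(l+1)=p_1(l)=l-3$ and $y\le l-6$. Both $y$ and $l-3$ lie in $M_{l-1}$. Neither belongs to $p(l-1)$, since
$$p_2(l-1)<y<p_1(l-1)<l-3<p_0(l-1).$$
This is a contradiction.

For the construction, take the tower of Proposition 2.3(ii) with $P=1$. The cells of $R_4$ have lengths between 8 and 15. Extend the tower as follows, splitting only cells to the right of $a_c$.

- For $Q_3$, add $U_3$ and $T_3=T_4+15$. Split $11=7+4$ and $d=(d-5)+5$ for $12\le d\le15$.
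- For $Q_2$, add $U_2=a_c-6$, $a_c-3$, and $T_2=T_3+10$. Split $7=4+3$, $8=4+4$, $9=5+4$, and $10=5+5$.

The distances to predecessors lie in $[5,15]$ and $[4,10]$, as required. Between $U_2$ and $T_2$, the cells of $Q_2$ have lengths 3, 4, or 5.

Let $y\ge U_2$ be a point of $Q_2$ with successor $y+d$, where $d=5$ for $y=T_2$. For $y+6\le l\le y+5+d$, use the chain of $y$ and
$$p_1=y+3,\ y+3,\ y+5,\ y+5,\ y+6\quad\text{for}\quad l-y=6,\ 7,\ 8,\ 9,\ 10 .$$
These distributions are optimal and cover $L$.

By Proposition 2.3(i), rule (2.3) needs buffers only for states strictly between $y$ and $l-1$. Their offsets from $y$ are at most $d+3$, and later points of $Q_2$ can require only the offsets $d$ and $d+3$. For $l\le y+7$, the offsets needed are therefore among $\{3,5,d\}$. For $l\ge y+8$, they are among $\{5,d,d+3\}$ if $d\le4$, and among $\{5,6,8\}$ if $d=5$. One of the three belongs to $p_1$, so two buffers suffice.

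At $l=a_c$, only $U_c,\dots,U_0$ are needed. They are supplied by the strategy of [9, Theorem 2.2], which is optimal without buffers for all $l\le\beta(c,2)$. ∎

### 2.3. Almost optimal online checkpointing with buffers

The lower bound of Theorem 2.3 inspects a single length. One might therefore hope to save most buffers by skipping some lengths or accepting a small gap. The next theorem determines the saving up to $O(r)$. In part (b), missing buffers force holes in the set of good lengths on many scales. Turning such holes into a bound on size is the idea behind mean porosity [7].

**Theorem 2.5** (threshold). *Let $r\ge2$, $c\ge r+2$, and let $1\le J\le r$ be an integer.*

(a) *If $k\ge r\ln(r/J)+20r$, some strategy with $k$ buffers has gap at most $\beta(J,r)$ throughout $L$ and gap zero for at least $4^{-J}|L|$ lengths in $L$.*

(b) *If $0\le k\le r\ln(r/J)-27r$, every strategy with $k$ buffers has gap at most $\beta(J,r)$ for fewer than $4^{-J}|L|$ lengths in $L$.*

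*Proof.* (a) Use (2.3) with $E=L$ and the distributions (2.7), with one change. For $1\le j<J$, keep states for rank $j$ only if their position in $G_j$ belongs to one residue class modulo $\lceil J/j\rceil$.

By (2.8), each such rank needs at most $(r/j+6)j/J+1\le r/J+7$ buffers, or $8r$ in total. The other ranks need at most
$$\sum_{j=J}^{h-1}\left(\frac rj+5\right)+13\le r\ln\frac rJ+12r .$$
Missing states of $p(l)$ can be recomputed from $p_J(l)$ with fewer than $b_J$ evaluations.

Choose the residue classes independently and uniformly. A given $p(l)$ is then kept completely with probability
$$\prod_{j<J}\frac1{\lceil J/j\rceil}\ge\prod_{j=1}^J\frac j{J+j}=\binom{2J}{J}^{-1}\ge4^{-J}.$$
Some choice of classes attains at least this average over $L$.

(b) Put $g=b_J$ and $\theta=J/r$, and let $E\subset L$ be the set of lengths with gap at most $g$. The hypothesis implies $r\ge e^{27}J$. In particular, $a_{J+1}>g$ and $e_j>g$ for $j\ge J+2$.

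*Step 1: counting stored states.* Let $l\in E$. Propositions 2.1 and 2.2 give a distribution $p$ and states $y_j(l)\in M_l\cap[p_j-u,p_j]$, where $u+\sum_i\operatorname{dist}(d_i,[e_i,a_i])\le g$. It follows that
$$a_j-g\le l-y_j(l)\le b_j+g,\qquad y_{j-1}(l)-y_j(l)\ge e_j-g. \tag{2.9}$$
From now on, $j$ ranges over $J+2,\dots,r$. Let $s_j(l)$ count the states $y\in M_l$ with $a_{j-1}-g\le l-y<a_j-g$. The $c-r+1$ states $y_r(l),\dots,y_c(l)$ are distinct and are counted by no $s_j(l)$. Hence
$$\sum_j s_j(l)\le k+r. \tag{2.10}$$

*Step 2: holes in $E$.* Let $l'\in E\cap(l,l+e_j]$ and $y=y_j(l')$. Then $l-y\ge a_{j-1}-g\ge1$, so $y\in M_l$. If $y$ is counted by $s_j(l)$, then $l'\in[y+a_j-g,y+b_j+g]$. Otherwise $l-y\ge a_j-g$, and (2.9) gives $l'\le l+b_{j-1}+2g$. Thus $E\cap(l,l+e_j]$ is covered by $s_j(l)+1$ intervals of length $w=b_{j-1}+2g$.

Let $n_i$ be the largest power of two not exceeding $b_i$. The intervals $[zn_i,(z+1)n_i)$, $z\in\mathbb Z$, are called *$i$-blocks*. A block is *empty* if it misses $E$. Put $n=n_{j-2}$ and $\nu_j=\lceil e_j/n\rceil$. For a $(j-2)$-block $X$, let $\phi_j(X)$ be the fraction of empty blocks among the next $\nu_j$ blocks of the same size.

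If $l\in X\cap E$, all but two of those blocks lie in $(l,l+e_j]$. So at most
$$2+(s_j(l)+1)(w/n+2)\le(s_j(l)+2)(w+2n)/n$$
of them are nonempty. Define
$$\rho_j=\frac{e_j}{b_{j-1}+4b_{j-2}}=\frac{r(r-1)}{j(r+5j-5)},\qquad\text{so that}\quad \frac rj-5\le\rho_j\le\frac rj .$$
Since $g,n\le b_{j-2}$, we obtain $1-\phi_j(X)\le(s_j(l)+2)/\rho_j$. Therefore
$$\rho_j\phi_j(X)\ge r/j-s_j(l)-7. \tag{2.11}$$

*Step 3: weights.* Define $f_j:\mathbb Z\to[0,\infty)$ to be zero on empty $(j-2)$-blocks, and
$$f_j=\frac{1+\theta\rho_j\phi_j(X)}{1+3\theta}$$
on a nonempty $(j-2)$-block $X$. We claim that $f_j$ has mean at most one on every $(j+1)$-block $Y$.

The block $Y$ consists of $m=n_{j+1}/n$ small blocks, of which, say, $z$ are empty. Each empty block contributes at most one to $\sum_{X\subset Y}\phi_j(X)$, and only $\nu_j$ blocks outside $Y$ can contribute. Since $\theta\rho_j\le1$, the numerators add up to at most
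$$m-z+\theta\rho_j(z+\nu_j)\le m+\theta\rho_j\nu_j .$$
Moreover, $\nu_jn\le e_j+b_{j-2}\le b_j$, so
$$\frac{\rho_j\nu_j}{m}\le\frac rj\cdot\frac{2b_j}{b_{j+1}}\le\frac{2(j+1)}j\le3 .$$
This proves the claim.

*Step 4: combining the scales.* For $i=0,1,2$, let $\Phi_i$ be the product of the $f_j$ with $j\equiv i\pmod 3$. The function $f_{j+3}$ is constant on $(j+1)$-blocks. Averaging from the finest scale upward therefore shows that $\Phi_i$ has mean at most one on every $(r+1)$-block. The $(r+1)$-blocks meeting $L$ have total size at most $|L|+2b_{r+1}\le3|L|$, because $c\ge r+2$. By the inequality of arithmetic and geometric means,
$$\sum_{l\in E}\Big(\prod_jf_j(l)\Big)^{1/3}\le\frac13\sum_{l\in E}\sum_{i=0}^2\Phi_i(l)\le3|L|. \tag{2.12}$$

On the other hand, $1+x\ge2^x$ for $0\le x\le1$, and $1+3\theta\le2^{5\theta}$. For $l\in E$, (2.10) and (2.11) yield
$$\log_2\prod_jf_j(l)\ge\theta\sum_j\Big(\frac rj-s_j(l)-12\Big)\ge\theta\Big(r\ln\frac r{3J}-k-13r\Big)\ge12J .$$
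Now (2.12) gives $|E|\le3\cdot16^{-J}|L|<4^{-J}|L|$. ∎

For example, let $c\ge r+2$ and $r\to\infty$. Achieving a gap bounded by a fixed polynomial in $r$, at just one percent of the lengths, already requires $r\ln r-O(r)$ buffers. With $O(r)$ more, Algorithm A is exactly optimal everywhere.

## 3. Numerical results

The values in this section are obtained from the formulas and constructions above. No runtimes were measured. Table 3.1 evaluates the bound of Theorem 2.2(b). The entries for $r\le5$ are attained, the one for $r=2$ by [9].

**Table 3.1.** *Upper bound on the fraction of optimal lengths without buffers, as $c\to\infty$.*

| $r$ | 2 | 3 | 4 | 5 | 6 | 8 | 10 |
|---|---|---|---|---|---|---|---|
| $\delta_r$ | 1 | 0.667 | 0.400 | 0.229 | 0.127 | 0.037 | 0.011 |

Table 3.2 shows the strategy of Theorem 2.4 for $c=5$, starting at $\beta(5,2)=21$. Without buffers, Proposition 2.4 excludes three consecutive optimal lengths in this range. Here the lengths 23 and 26 are optimal as well, because the buffers preserve the two states needed immediately afterward.

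**Table 3.2.** *Optimal online checkpointing with five checkpoints and two buffers.*

| $l$ | Checkpoints $p_5,\dots,p_1$ | Buffers | Cost $=t(5,l)$ |
|---|---|---|---|
| 21 | 0, 6, 11, 15, 18 | none | 35 |
| 22 | 0, 6, 11, 15, 18 | 20 | 38 |
| 23 | 0, 6, 11, 15, 20 | 18, 21 | 41 |
| 24 | 0, 6, 11, 18, 21 | none | 44 |
| 25 | 0, 6, 11, 18, 21 | 23 | 47 |
| 26 | 0, 6, 11, 18, 23 | 21, 24 | 50 |
| 27 | 0, 6, 11, 21, 24 | none | 53 |

## 4. Conclusion and outlook

In the model of [9], being optimal at two lengths out of three is asymptotically best possible for $r=3$. For many checkpoints, exact optimality becomes exponentially rare as $r$ grows. It can be restored at all lengths by memory that is used during the forward integration only. For $c\ge r$ the necessary and sufficient amount is $r\ln r+O(r)$ states, however large $c$ is.

We have not determined the best fraction of optimal lengths for $r\ge6$. Our construction stops there because (2.6) fails for $r=6$ and $i=4$. The linear term of $K(c,r)$ is also open. The constants in Theorem 2.5 were not optimized, and part (b) applies only to very large $r$. Finally, Algorithm A stores states frequently, so it would be useful to extend the analysis to positive writing costs.
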